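# The Sample Complexity of Smooth Nonconvex Learning under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) condition is the usual substitute for strong convexity in the generalization analysis of nonconvex problems. We determine its statistical price when it is imposed on the population risk. Consider nonnegative $L$-smooth losses whose population risk is $\mu$-PL, with initial excess risk at most $\Delta$ and optimal risk at most $\nu$, and let $\kappa=L/\mu$. The dimension-free sample complexity of reaching excess risk $\epsilon$ with constant probability is of order
$$\kappa^{3/2}\log\frac{\Delta}{\epsilon}+\kappa^{3/2}\sqrt{\frac{\nu}{\epsilon}}+\frac{\kappa\nu}{\epsilon},$$
provided that $\kappa$ and $\Delta/\epsilon$ exceed absolute constants and $\nu\ge\Delta\exp(-\kappa^{1/15})$. The lower bound uses a very high dimension and holds for every algorithm, with full access to the sampled losses and unlimited computation. A one-pass variance-reduced method attains it. In particular, the rate $\kappa\nu/n$ of strongly convex learning requires $n\gtrsim\kappa^2$ examples under the PL condition.

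*Keywords:* Learning Theory, Polyak–Łojasiewicz Condition, Minimax Lower Bounds, Algorithmic Stability, Nonconvex Optimization

## 1. Introduction

Algorithmic stability gives generalization bounds that do not involve the dimension [5, 6, 12]. To reach nonconvex problems, Fan and Lei [10] developed a high-probability version for gradients. If an algorithm $A$ has gradients bounded by $M$ and is $(\beta_1,\ldots,\beta_n)$-pointwise uniformly stable in gradients, then with probability at least $1-\delta$
$$\|\nabla F(A(S))-\nabla F_S(A(S))\|\lesssim M\sqrt{\frac{\log(1/\delta)}{n}}+\Big(\frac1n\sum_{i=1}^n\beta_i^2\Big)^{1/2}\log n\log(1/\delta).\tag{1.1}$$
Here $F$ and $F_S$ are the population and empirical risks. The factor $\log n$ has since been removed [23, 24].

A bound on the population gradient becomes a bound on the excess risk when $F$ satisfies the PL condition [16]. This is the route taken in [24, 30], and it leaves several questions.

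- Existing guarantees under the PL condition either assume $n\gtrsim\kappa^2$ or carry higher powers of $\kappa$ than their convex counterparts. Is this a weakness of the analyses, or of every algorithm?
- The stability term in (1.1) is typically of order $\kappa M/n$. Could a better algorithm, stable or not, avoid a term of this size?
- Fan and Lei point out that their analysis does not capture low noise [10, Remark 7]. How fast can a nonconvex problem be learned when its optimal risk is tiny?

Oracle lower bounds do not answer these questions, because a learner may reuse its examples and evaluate their losses everywhere. We answer them in the statistical model. Our contributions are as follows.

- We determine the dimension-free sample complexity for nonnegative smooth losses with a PL population risk, up to constant factors. The result assumes that $\kappa$ and $\Delta/\epsilon$ exceed absolute constants and that $\nu\ge\Delta\exp(-\kappa^{1/15})$.
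- In the low-noise part of this range, each halving of the excess risk costs $\Theta(\kappa^{3/2})$ examples, however the data are reused. To our knowledge this is the first statistical separation between the PL condition and strong convexity.
- For large $\kappa$ and $n\ge\kappa^{3/2}$, every algorithm has population gradient of order at least $\sqrt{L\nu}\,(n^{-1/2}+\kappa/n)$ with constant probability on some problem of the class. Both kinds of term in (1.1) are therefore needed.

Section 2 discusses earlier work. Section 3 states the main results and Section 4 applies them to gradients. Sections 5 and 6 contain the proofs, and Section 7 concludes. One lemma is proved in the Appendix.

## 2. Related Work

### 2.1. Fast Rates under Gradient Dominance

Klochkov and Zhivotovskiy [18] obtained high-probability $\tilde O(1/n)$ rates for strongly convex losses. Stability in gradients was introduced in [19] and developed in [10, 24, 30]. Zhu et al. [30] combined it with the PL condition under the requirement $n\gtrsim\kappa^2$.

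Other works impose the PL condition on the *empirical* risk [8, 20, 24]. In that setting Lei and Ying [20] bound the expected excess risk of empirical minimizers by $O(\kappa\nu/n)$ once $n\gtrsim\kappa$.

For convex losses with a strongly convex population risk, stochastic gradient descent (SGD) needs $\kappa\log(\Delta/\epsilon)+\kappa\nu/\epsilon$ examples up to logarithmic factors [28]. Under the population PL condition, its known bounds scale with $\kappa^2$ [4, 17]. Recursive variance reduction [11, 21, 22] improves on this, and our upper bound is an instance of that technique.

### 2.2. Lower Bounds

Oracle lower bounds are known for stationary points [1, 7] and for deterministic PL minimization [29]. Foster et al. [13] distinguished oracle complexity from sample complexity and treated convex problems. Arora et al. [2] noted that no sample complexity lower bound for stationarity was known beyond the convex one.

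Our proof borrows from adaptive data analysis the idea that accurate answers expose examples, which can then be made useless [14, 26]. We use Beta priors as in [27]. A related exposure argument for convex learning appears in [3]. As in [9, 25], our adversary has no private knowledge, since the learner knows the loss. Chains of variables come from [7], and search problems were embedded in smooth functions in [15]. The additional work here is to realize the adversary by one smooth loss whose population risk is PL at every point.

## 3. Main Results

### 3.1. Problem Setup

Let $\rho$ be a distribution on $\mathcal Z$, and let $S=(z_1,\ldots,z_n)$ be drawn independently from $\rho$. Let $f(\mathbf w;z)$ be a loss, where $\mathbf w$ ranges over a Euclidean space. Put $F(\mathbf w)=\mathbb E_z[f(\mathbf w;z)]$ and $F^*=\inf F$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Definition 1.** Let $L\ge\mu>0$ and $\Delta,\nu>0$. The pair $(f,\rho)$ belongs to $\mathcal P(L,\mu,\Delta,\nu)$ if

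1. $f(\cdot;z)$ is nonnegative and $L$-smooth for every $z$;
2. $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^*)$ for every $\mathbf w$;
3. $F(0)-F^*\le\Delta$ and $F^*\le\nu$.

An *algorithm* is any possibly randomized map $S\mapsto A(S)$. It may depend on $f$ and on the four parameters. We write $\kappa=L/\mu$ and
$$N(\epsilon)=\kappa^{3/2}\log(\Delta/\epsilon)+\kappa^{3/2}\sqrt{\nu/\epsilon}+\kappa\nu/\epsilon.$$
The letters $c,C$ denote positive absolute constants that may change between lines, and $t_+=\max\{t,0\}$.

### 3.2. Lower Bound

**Theorem 1.** *There are absolute constants $\kappa_0,c>0$ with the following property. Assume $\kappa\ge\kappa_0$, $\epsilon\le c\Delta$ and $\nu\ge\Delta\exp(-\kappa^{1/15})$. Then there is a loss $f$ on a finite-dimensional space such that, for every $n\le cN(\epsilon)$ and every algorithm $A$, some $\rho$ with $(f,\rho)\in\mathcal P(L,\mu,\Delta,\nu)$ satisfies*
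$$\Pr\{F(A(S))-F^*>\epsilon\}\ge1/3.$$

The last term of $N(\epsilon)$ is a classical two-point bound. The first two terms come from the following construction.

**Proposition 2.** *There are absolute constants $\alpha\in(0,1/2]$ and $c,C>0$ with the following property. Let $K\ge10$, $J\ge1$ and $m\ge K^2$ be integers, and let $\nu_0\in(0,1]$ satisfy $\log(Jm/\nu_0)\le cm^{1/14}$. Consider either of two cases:*

*(i) $m=K^2$ and $\nu=\nu_0$;*

*(ii) $J=1$ and $\nu=C\sqrt m$.*

*Then there is a loss $f$ such that, for every $n\le10^{-4}JKm$ and every algorithm $A$, some $\rho$ with $(f,\rho)\in\mathcal P(C\sqrt m,c/K,CK,\nu)$ satisfies*
$$\Pr\{F(A(S))-F^*\le K\alpha^{2J}/10\}\le1/10.$$

**Remark 1.** The dimension of these instances is exponential in a polynomial of $J$, $m$ and $1/\nu_0$. Theorem 1 concerns dimension-free guarantees and does not exclude better bounds in moderate dimension.

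### 3.3. Matching Upper Bound

**Definition 2 (Restarted variance reduction).** An *epoch* with parameters $(B,q)$ starts at $\mathbf w_0$ and lets $\mathbf v_0$ be the mean of $\nabla f(\mathbf w_0;z)$ over $B$ fresh examples. For $t=0,\ldots,q-1$ it sets
$$\mathbf w_{t+1}=\mathbf w_t-\frac{\mathbf v_t}{2L},\qquad \mathbf v_{t+1}=\mathbf v_t+\frac1q\sum_z\big(\nabla f(\mathbf w_{t+1};z)-\nabla f(\mathbf w_t;z)\big),$$
where each sum runs over $q$ fresh examples.

A *stage* at level $g$ runs $\lceil8\kappa/q\rceil$ consecutive epochs, with
$$q=\min\big\{\lceil\sqrt{\kappa(1+\nu/g)}\rceil,\lceil8\kappa\rceil\big\},\qquad T=q\lceil8\kappa/q\rceil,\qquad B=\lceil T(1+\nu/g)\rceil.$$
It returns a uniformly chosen one of the $T$ points from which a step was taken. The algorithm starts at $0$ and runs stages at levels $\Delta,\Delta/2,\ldots$ as long as the level exceeds $\epsilon$.

**Theorem 3.** *Let $\epsilon\le\Delta/2$. On every problem in $\mathcal P(L,\mu,\Delta,\nu)$, in any dimension, this algorithm uses at most $CN(\epsilon)$ examples and achieves $\mathbb E[F(A(S))]-F^*\le\epsilon$.*

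**Remark 2.** By Markov's inequality, the sample complexity at confidence $3/4$ is $\Theta(N(\epsilon))$ in the range of Theorem 1. The three terms of $N(\epsilon)$ correspond to the rates
$$\Delta e^{-\Theta(n/\kappa^{3/2})},\qquad \kappa^3\nu/n^2,\qquad \kappa\nu/n.$$
The second rate exceeds the third until $n=\kappa^2$. A requirement $n\gtrsim\kappa^2$, like that of [30], is thus necessary for the rate $\kappa\nu/n$ in our class. Comparison with [20] also shows that the population and empirical PL conditions are not statistically equivalent.

## 4. Applications to Generalization via Gradients

**Corollary 4.** *Let $\kappa\ge\kappa_0$ and $n\ge\kappa^{3/2}$. There is a loss $f$ such that, for every algorithm $A$, some $\rho$ with $(f,\rho)\in\mathcal P(L,\mu,\nu,\nu)$ satisfies, with probability at least $1/3$,*
$$\|\nabla F(A(S))\|\ge c\sqrt{L\nu}\Big(\frac1{\sqrt n}+\frac\kappa n\Big).$$

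*Proof.* Apply Theorem 1 with $\Delta=\nu$ and $\epsilon=c'(\kappa\nu/n+\kappa^3\nu/n^2)$. For a small constant $c'$, we have $\epsilon\le c\Delta$ and $n\le cN(\epsilon)$. The PL condition then gives $\|\nabla F(A(S))\|^2>2\mu\epsilon$ with probability at least $1/3$. □

**Remark 3.** Our losses do not have uniformly bounded gradients. The role of $M$ in (1.1) is played by $\sqrt{2L\nu}$, which bounds the root mean square gradient at a minimizer. With this reading, Corollary 4 matches the sampling term $M/\sqrt n$ and the stability term $\kappa M/n$. Taking $\kappa=n^{2/3}$ gives the lower bound $c\sqrt{L\nu}\,n^{-1/3}$ for general nonnegative smooth losses with $F(0)\le2\nu$. No algorithm can therefore have a dimension-free $n^{-1/2}$ rate for the population gradient on that class.

## 5. Proofs of the Lower Bound

We first build a tree in which each accurate step costs the learner about $m$ examples. We then construct a PL function whose near-minimizers reveal an accurate path. Finally, we realize this function as a population risk.

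Fix the parameters of Proposition 2 and set
$$k=JK,\quad\gamma=10^{-4}k^{-2},\quad\Gamma=3k\gamma,\quad D=d^3,\quad\zeta=\gamma^{-1}\sqrt{km/d},\quad H=(1+\log_2d)^7.$$
Here $d$ is the smallest power of two for which $\zeta\le\nu_0(km)^{-C_0}$, with $C_0$ a sufficiently large absolute constant. Then $\log d\le C\log(Jm/\nu_0)$, so the hypothesis of Proposition 2 gives $H\le\sqrt m$.

### 5.1. A Tree That Consumes Examples

Split $[D]$ into $d^2$ blocks of size $d$. A *label* $v$ is a nonempty subset of one block. For $\xi\in\mathbb R^D$, write $\xi(v)=d^{-1}\sum_{i\in v}\xi_i$.

A *node* of depth $s\le k$ is a sequence $u=((v_1,q_1),\ldots,(v_s,q_s))$ of labels $v_r$ and numbers $q_r\in\gamma\mathbb Z\cap[1/20,2\sqrt m]$. Its prefix of length $r$ is $u_r$, and its children are written $(u,v,q)$. There are at most $e^{2kd}$ nodes.

An *array* $\xi$ assigns a vector $\xi_u\in\mathbb R^D$ to each node of depth less than $k$. Define
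$$\operatorname{dis}_u(\xi)=\gamma^{-1}\max_{r\le s}|\xi_{u_{r-1}}(v_r)-q_r|,$$
with value $0$ at the root.

**The prior.** The unknown parameter is an array $\theta$ with independent entries distributed as $\sqrt m(2b-1)$, where $b\sim\mathrm{Beta}(m/2,m/2)$. We call $\theta$ *regular* if every $\theta_u$ satisfies
$$\Big|\frac{\|\theta_u\|^2}{D}-\frac m{m+1}\Big|\le\zeta,\qquad\frac1D\sum_i(\theta_{u,i})_+\ge\frac16.\tag{5.1}$$
An entry has second moment $m/(m+1)$ and kurtosis at most $3$. By symmetry and Hölder's inequality, its positive part has mean at least $1/4$. Hoeffding's inequality and a union bound over nodes show that $\theta$ is regular with probability at least $0.99$.

**The examples.** Given $\theta$, draw an array $z$ with independent entries in $\{\pm\sqrt m\}$ and mean $\theta$. We call $z$ *visible* at $u$ if $\operatorname{dis}_u(z)\le3k$. A *censored example* records $z_u$ exactly at the nodes where $z$ is visible. Visibility at a node implies visibility at its ancestors, and it is determined by the vectors recorded at those ancestors.

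A node $u$ of depth $k$ is *accurate* if $\operatorname{dis}_u(\theta)\le3k$.

**Lemma 5.** *Let $n\le10^{-4}km$. Any procedure that receives $n$ censored examples returns an accurate node with probability at most $10^{-4}$, where $\theta$ is drawn from the prior.*

*Proof.* Let $I_u$ be the set of examples visible at $u$. The likelihood of the censored data is $\prod_u\prod_{i\in I_u}\Pr_{\theta_u}(z_{i,u})$. Hence the entries of $\theta$ remain independent under the posterior, and Beta conjugacy gives the posterior mean
$$\hat\theta_u=\frac1{m+|I_u|}\sum_{i\in I_u}z_{i,u}.$$
The posterior variance of each $\theta_u(v)$ is at most $m/d$.

Let $u$ be the returned node. Conditionally on the data and the randomness of the procedure, Chebyshev's inequality gives
$$|\hat\theta_{u_{r-1}}(v_r)-\theta_{u_{r-1}}(v_r)|\le\Gamma\quad\text{for all }r\le k,$$
except with probability $km/(d\Gamma^2)\le\zeta^2$.

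Suppose these inequalities hold and $u$ is accurate. Put $X_{i,r}=z_{i,u_{r-1}}(v_r)-\theta_{u_{r-1}}(v_r)$. Since $\theta_{u_{r-1}}(v_r)\ge1/20-\Gamma$,
$$\sum_{i\in I_{u_{r-1}}}X_{i,r}\ge m(1/20-\Gamma)-(m+n)\Gamma.$$
Every $i\in I_{u_r}$ has $X_{i,r}\le2\Gamma$. The sets $B_r=I_{u_{r-1}}\setminus I_{u_r}$ are disjoint, and therefore
$$\sum_{r=1}^k\sum_{i\in B_r}X_{i,r}\ge k\big(m/20-2m\Gamma-3n\Gamma\big)\ge km/25.\tag{5.2}$$

Now fix $\theta$, a node and disjoint sets $B_1,\ldots,B_k$. The left side of (5.2) is a sum of at most $nd$ independent centered variables, each with range $2\sqrt m/d$. By Hoeffding's inequality, (5.2) has probability at most
$$\exp\big(-k^2md/(1250n)\big)\le e^{-8kd}.$$
There are at most $e^{2kd}(k+1)^n\le e^{3kd}$ choices of node and sets. The total probability is at most $\zeta^2+e^{-5kd}\le10^{-4}$. □

### 5.2. Turning a Vector into Labels

The next lemma provides a smooth function whose approximate stationary points convert an estimate of $\theta_u$ into good labels. It is proved in the Appendix.

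**Lemma 6.** *There are an absolute constant $c_0>0$, a Euclidean space $\Omega$ whose coordinates include one coordinate $\omega_v$ for each label, a quadratic form $Q$ with $\|\omega\|^2/2\le Q(\omega)\le H\|\omega\|^2$, and a $CH$-smooth function $h(a,y,\omega)$ on $\mathbb R\times\mathbb R^D\times\Omega$, such that the following hold.*

*(a) At every point,*
$$|h|+|\langle y,\nabla_yh\rangle|+|\langle\omega,\nabla_\omega h\rangle|\le Ca_+^2,\qquad|\partial_ah|+\|\nabla_yh\|\le Ca_+,\qquad\|\nabla h\|\le CHa_+.$$

*(b) Let $\theta_u$ satisfy (5.1), and let $\pi\in[1/3,1]$ and $a>0$. If $\|y-a\pi\theta_u/\sqrt D\|\le c_0a$ and $\|\nabla_\omega(Q-h)\|\le c_0a$, then*
$$\sum_{v:\,\theta_u(v)\ge1/16}(\omega_v)_+^2\ge c_0a^2.$$

### 5.3. One Phase

Fix $j\in\{0,\ldots,J-1\}$ and put $i_j=j(K+2)$. Phase $j$ uses the nodes $u$ of depth $jK+r_u$ with $0\le r_u\le K$. Such a node is *first* if $r_u=0$ and *last* if $r_u=K$.

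**Coefficients.** Let $\chi$ be a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For an array $\xi$, define
$$\pi_u=\chi(\operatorname{dis}_u(\xi)-i_j-r_u-1),\qquad\pi'_u=\chi(\operatorname{dis}_u(\xi)-i_{j+1}),$$
$$b_{(u,v,q)}=\pi_u\,\chi\big(|\xi_u(v)-q|/\gamma-1\big).$$
For fixed $(u,v)$, at most four of the $b_{(u,v,q)}$ are nonzero. The thresholds loosen along the tree. If $\pi_u>0$ and $|\xi_u(v)-q|\le\gamma/2$, then $\pi_{(u,v,q)}=1$ and $b_{(u,v,q)}=\pi_u$. If $u$ is last and $\pi_u>0$, then $\pi_u'=1$.

**Variables.** The variable $w=(x,p,y,\omega)$ consists of a scalar $x_u$ for each node of the phase, a scalar $p_u$ for each last node, and vectors $y_u\in\mathbb R^D$, $\omega_u\in\Omega$ for each node that is not last.

Let $\sigma$ be the radial map sending norm $r$ to $\varphi(r)$. Here $\varphi\le2$ is a fixed smooth concave nondecreasing function, with $\varphi(r)=r$ on $[0,1]$ and constant on $[3,\infty)$. Then $\sigma$ is $1$-Lipschitz, has bounded second derivative, and satisfies $D\sigma(x)x=\vartheta\sigma(x)$ for some $\vartheta\in[0,1]$. Write
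$$\bar x=\sigma(x),\quad\bar p=\sigma(p),\quad\bar y=M\sigma(y/M),\quad\bar\omega=M\sigma(\omega/M),$$
where, in this section, $M\ge20$ is a large absolute constant.

The phase receives an *input* $s$ indexed by its first nodes, with $\|s\|\le2$. The input is *valid for phase $j$* if
$$\sum_{u:\,\operatorname{dis}_u(\theta)\le i_j+1}(s_u)_+^2\ge1/20.$$
We use this definition for $j=J$ as well.

**The functions.** For rewards $\varrho_u\in[0,2K]$, let
$$\Sigma(x;\varrho)=2K\big(\sqrt{1+\|x\|^4}-1\big)-\frac12\sum_u\varrho_u(\bar x_u)_+^2.$$
The first term has gradient $\lambda(\|x\|^2)x$, where $\lambda(t)=4Kt/\sqrt{1+t^2}$. Put $\varrho_u=(K+r_u)\pi_u$ and define
$$\begin{aligned}P_\xi={}&20K+\Sigma(x;\varrho)+200\,\Sigma(p;2K\pi')+a_1\sum_u\big(Q(\omega_u)-h(\bar x_u,y_u,\omega_u)\big)\\&-a_2\sum_{(u,v,q)}b_{(u,v,q)}\bar\omega_{u,v}\bar x_{(u,v,q)}-a_3\sum_{u\text{ first}}s_u\bar x_u-a_3\sum_{u\text{ last}}\bar x_u\bar p_u,\\R_\xi={}&\|y\|^2-\frac2{\sqrt D}\sum_u\pi_u\bar x_u\langle\xi_u,\bar y_u\rangle+\sum_u\pi_u^2\bar x_u^2\,n_u.\end{aligned}$$
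Sums involving $y_u$, $\omega_u$ or $n_u$ run over nodes that are not last. We take $n_u=\|\theta_u\|^2/D$ when $\xi=\theta$, and $n_u=m/(m+1)$ when $\xi$ is an example.

The positive absolute constants $a_1,a_2,a_3,\eta$ are chosen in this order after $M$, each small enough in terms of its predecessors. In the next proof, $C$ does not depend on these four constants.

**Lemma 7.** *Let $\theta$ be regular, and write $P=P_\theta$, $R=R_\theta$.*

*(a) $P\ge-800K$ and $0\le R\le2\|\nabla_yR\|^2$.*

*(b) If $P\le K$, then $\bar p$ is valid for phase $j+1$.*

*(c) If the input is valid, $|\Lambda|\ge1$ and $\|\nabla_wP+\Lambda\nabla_wR\|\le\eta$, then $P+R\le-K$.*

*Proof.* We have $\Sigma\ge-4K$, and the terms containing $a_1,a_2,a_3$ sum to at least $-1$. This proves the bound on $P$. If $P\le K$, the same estimates give $\Sigma(p;2K\pi')\le-K/20$. Hence $\sum_u\pi'_u(\bar p_u)_+^2\ge1/20$, which proves (b).

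Put $y'_u=y_u-\pi_u\bar x_u\theta_u/\sqrt D$. If $\|y\|\le M$, then $R=\|y'\|^2$. If $\|y\|>M$, then $0\le R\le2\|y\|^2$ and $\|\nabla_yR\|\ge\|y\|$. This completes (a).

For (c), write $\mathbf g=\nabla_wP+\Lambda\nabla_wR$.

*Step 1: the truncations are inactive.* Lemma 6(a) gives $\|\nabla_{y_u}P\|\le Ca_1(\bar x_u)_+$. Thus $\|\nabla_yR\|<1$, so $\|y\|\le M$, $R\le1$ and
$$|\Lambda|\,\|y'_u\|\le Ca_1(\bar x_u)_++\|\mathbf g_{y_u}\|.\tag{5.3}$$
Pairing $\mathbf g_\omega$ with $\omega$ gives
$$\|\omega\|^2\le2\sum_uQ(\omega_u)\le C+5\|\omega\|,$$
with $C$ independent of $M$. Hence $\sum_uQ(\omega_u)\le C$, and we choose $M$ so that $\|\omega\|\le M$.

Next pair $\mathbf g_x$ with $x$, and put $t=\|x\|^2$. The term $\Sigma$ contributes at least $(\lambda(t)-2K)t$. By (5.3) and Lemma 6(a), the other terms contribute at most $1$ in absolute value. This forces $t<1$. The same argument gives $\|p\|<1$, so all bars can be dropped.

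*Step 2: the equation for $x$.* Write $\lambda=\lambda(t)$. By (5.3) and Lemma 6(a),
$$\lambda x_u-\tilde\varrho_u(x_u)_+=S_u+e_u,\qquad|\tilde\varrho_u-\varrho_u|\le1/10,\quad\|e\|\le C\eta.\tag{5.4}$$
At a first node, $S_u=a_3s_u$. At a child $u'=(u,v,q)$, we have $S_{u'}=a_2b_{u'}\omega_{u,v}$, plus $a_3p_{u'}$ if $u'$ is last. The left side of (5.4) is nonpositive whenever $\tilde\varrho_u\ge\lambda$. Therefore
$$\tilde\varrho_u\ge\lambda\quad\Longrightarrow\quad(S_u)_+\le|e_u|.\tag{5.5}$$

If $\lambda\le K-1$, then (5.5) applies to all first nodes with $\pi_u=1$. Validity of the input would give $a_3/\sqrt{20}\le C\eta$, which is false. Hence $\lambda>K-1$, and $t\ge0.23$.

Call $u$ *active* if $x_u>0$ and $|\varrho_u-\lambda|\le1/4$. At every other node, the left side of (5.4) has magnitude at least $|x_u|/7$. Since $\|S\|+\|e\|\le Ca_2$, the inactive nodes carry at most $0.01$ of $\|x\|^2$. Every active node has $\pi_u\ge1/3$.

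*Step 3: the mass lies on last nodes.* For a node $u$ that is not last, let $\mathrm{ch}(u)$ be its set of children and define
$$E_u^2=\|\mathbf g_{y_u}\|^2+\|\mathbf g_{\omega_u}\|^2+\sum_{u'\in\mathrm{ch}(u)}(|e_{u'}|+a_3|p_{u'}|)^2,$$
where $p_{u'}=0$ unless $u'$ is last. Then $\sum_uE_u^2\le Ca_3^2$.

Suppose $u$ is active, $\|x_{\mathrm{ch}(u)}\|\le10x_u$ and $E_u\le a_2^2x_u$. Then (5.3) gives $\|y'_u\|\le c_0x_u$. The equation for $\omega_u$ gives
$$\|\nabla_\omega(Q-h)(x_u,y_u,\omega_u)\|\le(20a_2+a_2^2)x_u/a_1\le c_0x_u.$$
So Lemma 6(b) applies with $a=x_u$ and $\pi=\pi_u$.

For each label $v$ with $\theta_u(v)\ge1/16$, let $q$ be a grid point nearest to $\theta_u(v)$. The child $u'=(u,v,q)$ has $\pi_{u'}=1$ and $b_{u'}\ge1/3$. Moreover, $\varrho_{u'}\ge\varrho_u+1\ge\lambda+3/4$. Applying (5.5) to these children yields $E_u\ge a_2\sqrt{c_0}\,x_u/3$, which contradicts $E_u\le a_2^2x_u$.

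Every active node that is not last therefore has $x_u<\|x_{\mathrm{ch}(u)}\|/10$ or $x_u<E_u/a_2^2$. These nodes carry at most $0.01+Ca_3^2/a_2^4\le0.02$ of $\|x\|^2$. The active last nodes carry at least $0.2$.

*Step 4: the variable $p$.* Put $t'=\|p\|^2$ and $\lambda'=\lambda(t')$. Then
$$200\big(\lambda'p_u-2K\pi'_u(p_u)_+\big)=a_3x_u+\mathbf g_{p_u}.\tag{5.6}$$
Active last nodes have $\pi'_u=1$. If $\lambda'\le2K$, the left side is nonpositive at these nodes, giving $a_3\sqrt{0.2}\le\eta$. This is false, so $\lambda'>2K$ and $(1+t'^2)^{-1/2}<\sqrt3/2$. Pairing (5.6) with $p$ now gives
$$\Sigma(p;2K\pi')\le2K\big((1+t'^2)^{-1/2}-1\big)+a_3\le-K/4.$$
Also $\Sigma(x;\varrho)\le K$, and the terms containing $a_1,a_2,a_3$ sum to at most $1$. Thus $P+R\le20K+K-50K+2\le-K$. □

### 5.4. Obtaining the PL Condition

Let $\tau=1$ in case (i) of Proposition 2 and $\tau=0$ in case (ii). Put
$$\Phi(t)=\sqrt{K^2+t^2}-K,\qquad I=[0,800K].$$
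Let $\psi$ be a smooth function equal to the identity on $[-K,801K]$, with $|\psi|\le CK$, $0\le\psi'\le1$ and $|\psi''|\le C$. With an additional scalar variable $e$, define for phase $j$
$$U_\xi=P_\xi+\tau R_\xi+\psi(e),\qquad F_{j,\xi}(s,w,e)=\Phi(U_\xi)+(1-\tau)R_\xi+\frac{\operatorname{dist}(e,I)^2}{K}.$$

The full parameter is $\mathbf w=(\alpha^j(w_j,e_j))_{j<J}$, where $\alpha$ is a small absolute constant. Phase $0$ has input $s_0=1$ at the root, which is valid. Phase $j+1$ has input $s_{j+1}=\bar p_j$. Define
$$\mathbf F_\xi(\mathbf w)=\sum_{j<J}\alpha^{2j}F_{j,\xi}(s_j,w_j,e_j).$$

**Lemma 8.** *If $\theta$ is regular, then $0\le\mathbf F_\theta\le CK\|\nabla\mathbf F_\theta\|^2$, $\inf\mathbf F_\theta=0$ and $\mathbf F_\theta(0)\le CK$. If $\mathbf F_\theta(\mathbf w)\le K\alpha^{2J}/10$, then*
$$\sum_{u\text{ accurate}}(\bar p_{J-1,u})^2\ge1/20.$$

*Proof.* First consider one phase, and drop the subscript $\theta$. Put $\beta=\Phi'(U)\in(-1,1)$, $G=\|\nabla_{w,e}F_j\|$ and $\delta=\operatorname{dist}(e,I)$. We claim that
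$$F_j\le CK(G^2+\beta^2)\quad\text{for every input},\tag{5.7}$$
$$|\beta|\le CG\quad\text{for every valid input}.\tag{5.8}$$

For (5.7), we bound the three terms of $F_j$ separately. The derivative in $e$ gives $2\delta/K\le G+|\beta|$. If $\tau=0$, the derivative in $y$ gives $\|\nabla_yR\|\le G+|\beta|$, so Lemma 7(a) controls $R$. If $|U|\le C_1K$ for a large constant $C_1$, then $\Phi(U)\le CK\beta^2$.

Since $U\ge-CK$, it remains to consider $U>C_1K$. Put
$$V=2K\|x\|^2+400K\|p\|^2+a_1\sum_uQ(\omega_u).$$
Both $P-V$ and $R-\|y\|^2$ are bounded by $CK$ in absolute value, as are their radial derivatives $\langle w,\nabla_w\cdot\rangle$. For the terms involving $h$, this follows from Lemma 6(a). As $\beta\ge1/2$ and $V+\|y\|^2\ge U-CK$, a sufficiently large $C_1$ gives
$$\langle w,\nabla_wF_j\rangle\ge(V+\|y\|^2)/2.$$
Also $\|w\|^2\le C(V+\|y\|^2)$. Hence $G^2\ge cU\ge c\Phi(U)$, proving (5.7).

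For (5.8), assume $\beta\ne0$. We have $\nabla_wF_j=\beta(\nabla_wP+\Lambda\nabla_wR)$, with $\Lambda=1$ or $\Lambda=1/\beta$. If $P+\tau R>-K$, Lemma 7(c) gives $G\ge\eta|\beta|$. Otherwise $P+\tau R\in[-800K,-K]$, and we use the derivative in $e$.

- If $e\in I$, this derivative equals $\beta$.
- If $e\notin I$, its two terms have the same sign. Their sum has magnitude at least $|\beta|$ when $\delta\le K$, and at least $2$ when $\delta>K$.

This proves (5.8). Moreover, $F_j\le K/10$ implies $U\le K/2$ and $\psi(e)\ge-K/2$, hence $P\le K$. By Lemma 7(b),
$$F_j\le K/10\quad\Longrightarrow\quad\bar p_j\text{ is valid for phase }j+1.\tag{5.9}$$

Now combine the phases, writing $G_j,\beta_j$ for the quantities above. Let $j^*$ be the first index with $F_{j^*}>K/10$, if there is one. By (5.9), all inputs up to $j^*$ are valid, and all inputs are valid if there is no such index. Equations (5.7) and (5.8) give $G_{j^*}\ge c$. Using $|\beta_j|\le1$ for $j>j^*$, we obtain
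$$\sum_j\alpha^{2j}\beta_j^2\le C\sum_j\alpha^{2j}G_j^2,$$
with $C$ independent of $\alpha\le1/2$.

Phase $j+1$ contributes at most $\alpha^{j+2}|\beta_{j+1}|$ to the gradient in the $j$-th group of coordinates of $\mathbf w$. For sufficiently small $\alpha$,
$$\|\nabla\mathbf F\|\ge\Big(\sum_j\alpha^{2j}G_j^2\Big)^{1/2}-\alpha\Big(\sum_j\alpha^{2j}\beta_j^2\Big)^{1/2}\ge\frac12\Big(\sum_j\alpha^{2j}G_j^2\Big)^{1/2}.$$
Together with (5.7), this proves $\mathbf F\le CK\|\nabla\mathbf F\|^2$.

A nonnegative $C^1$ function has points of arbitrarily small gradient, so $\inf\mathbf F=0$. The bound at $0$ follows from the definitions. The last assertion follows from (5.9) for $j=J-1$, since $i_J+1\le3k$. □

### 5.5. Proof of Proposition 2

*Smoothness.* Let $\xi$ be an example or a regular $\theta$. By Lemma 6(a) and the sparsity of $b$, the function $P_\xi$ is $C(K+H)$-smooth, also in the variable $p$ that supplies its input. The function $R_\xi$ is $C\sqrt m$-smooth and bounded below by $-C\sqrt m$.

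In both cases of the proposition, $U_\xi$ is therefore $C\sqrt m$-smooth and at least $-CK$. This implies $\|\nabla U_\xi\|^2\le C\sqrt m\,(U_\xi+CK)$. Since $\Phi''(t)=K^2(K^2+t^2)^{-3/2}$, the function $\Phi(U_\xi)$ is $C\sqrt m$-smooth. Each group of variables occurs in at most two phases, and the factors $\alpha^{2j}$ cancel the rescaling. Thus $\mathbf F_\xi$ is $C\sqrt m$-smooth.

Set $B_0=0$ in case (i) and $B_0=C\sqrt m$ in case (ii), and define
$$f(\cdot;z)=\mathbf F_z+B_0\ge0.$$
This loss does not depend on $\theta$. It depends only on the censored example, because the coefficients attached to a node vanish when $z$ is not visible there.

*Comparison with $\mathbf F_\theta$.* Let $\Pi$ denote quantities bounded by $(km)^C$, with $C$ independent of $C_0$. Since $\operatorname{Var}(z_u(v))\le m/d$, each coefficient $\pi_u,\pi_u',b_u$ computed from $z$ differs from its value at $\theta$ by at most $C\zeta$ in mean absolute value. The same holds for $\pi_u^2n_u$, by (5.1). For every fixed vector $y_u$,
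$$\mathbb E\,\big|\langle\pi_u(z)z_u-\pi_u(\theta)\theta_u,\,y_u\rangle\big|/\sqrt D\le\Pi\zeta\|y_u\|.$$

Let $X$ be either $P_z-P_\theta$ or $R_z-R_\theta$, restricted to a fixed unit-speed line. It is a sum of the above errors multiplied by deterministic quadratic expressions in the truncated variables. By Cauchy–Schwarz, the absolute values of these expressions sum to at most $\Pi$, and so do those of their first two derivatives. Here we use that there are at most $\Pi$ values of $q$. Thus, almost everywhere on the line,
$$|X^{(i)}|\le\Pi,\qquad\mathbb E|X^{(i)}|\le\Pi\zeta,\qquad i=0,1,2.\tag{5.14}$$

These bounds also hold for $X=U_z-U$, where $U=U_\theta$. The second derivative of $\Phi(U+X)-\Phi(U)$ equals
$$\big(\Phi''(U+X)-\Phi''(U)\big)U'^2+\Phi''(U+X)(2U'X'+X'^2)+\big(\Phi'(U+X)-\Phi'(U)\big)U''+\Phi'(U+X)X''.$$
We have $U'^2\le\Pi(1+|U|)$, $|U''|\le\Pi$ and $|\Phi''(t)|+|\Phi'''(t)|\le\Pi(1+|t|)^{-3}$. The displayed expression is therefore bounded by $\Pi(|X|+|X'|+|X''|)$.

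It follows from (5.14) that $\mathcal E=\mathbf F_\theta-\mathbb E_z\mathbf F_z$ is bounded by $\zeta'$ and is $\zeta'$-smooth, where $\zeta'=\Pi\zeta$. Put $\delta_0=1/(100km)$, and choose $C_0$ so that $\zeta'\le\min\{\delta_0,\nu_0\}$.

*Removing the error exactly.* For each regular $\theta$, add a special example $\star_\theta$ with loss
$$f(\cdot;\star_\theta)=\mathbf F_\theta+B_0+\frac{1-\delta_0}{\delta_0}(\mathcal E+\zeta').$$
This loss is nonnegative and $C\sqrt m$-smooth. Let $\rho_\theta$ return $\star_\theta$ with probability $\delta_0$, and a censored example otherwise. Its population risk is exactly
$$F=\mathbf F_\theta+B_0+(1-\delta_0)\zeta'.$$
By Lemma 8, $(f,\rho_\theta)$ belongs to the stated class and $F-F^*=\mathbf F_\theta$.

*Reduction.* Given an algorithm, run it on $n$ censored examples. Then choose a node $u$ of depth $k$ with probability $(\bar p_{J-1,u})^2/4$, returning an arbitrary node with the remaining probability. If $\theta$ is regular and the algorithm reaches the required accuracy, Lemma 8 shows that this node is accurate with probability at least $1/80$.

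Lemma 5 therefore bounds by $0.008$ the probability that $\theta$ is regular and the algorithm succeeds on censored examples. A sample from $\rho_\theta$ contains $\star_\theta$ with probability at most $0.01$. Since $\theta$ is regular with probability at least $0.99$, some regular $\theta$ gives success probability at most $1/10$. □

### 5.6. Proof of Theorem 1

Denote the three terms of $N(\epsilon)$ by $N_1,N_2,N_3$. Replacing $f(\mathbf w;z)$ by $af(b\mathbf w;z)$ multiplies risks by $a$, and multiplies the smoothness and PL constants by $ab^2$. We can thus set the risk scale and $L$ independently.

*The term $N_1$.* Suppose $\epsilon\ge\Delta\exp(-2\kappa^{1/15})$. Use Proposition 2(i) with $K=\lfloor c_1\sqrt\kappa\rfloor$, where $c_1$ is small enough that the condition number is at most $\kappa$. Take $a=\Delta/(CK)$ and $\nu_0=\min\{1,\nu/a\}$. Let $J$ be the largest integer with $aK\alpha^{2J}/10\ge\epsilon$.

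Then $J\asymp\log(\Delta/\epsilon)$ and $\log(Jm/\nu_0)\le C\kappa^{1/15}$. The proposition applies for large $\kappa$, and gives a lower bound of order $JK^3\asymp N_1$.

*The term $N_2$.* Suppose $C_2\le\nu/\epsilon\le\kappa/C_2$ for a large constant $C_2$. Use Proposition 2(ii) with
$$K=\lfloor c_2\sqrt{\kappa\epsilon/\nu}\rfloor,\qquad\sqrt m=\lfloor c_3\sqrt{\kappa\nu/\epsilon}\rfloor,\qquad\nu_0=1,\qquad a=\frac{10\epsilon}{K\alpha^2}.$$
Choose $c_2$ small, then $c_3$ small, then $C_2$ large. The condition number is at most $\kappa$, the optimal risk is at most $\nu$, and the initial excess risk is at most $C\epsilon\le\Delta$. Also $K\ge10$ and $m\ge K^2$. The lower bound has order $Km\asymp N_2$.

*The term $N_3$.* Suppose $\nu\ge8\epsilon$, and work in dimension one. With probability $1-1/\kappa$ the loss is zero. Otherwise it is $L(w-Y)^2/2$, where $Y\in\{\pm\sqrt{2\nu/\mu}\}$ has mean $\pm2\sqrt{\epsilon/\mu}$. Both problems belong to the class, and excess risk at most $\epsilon$ identifies the sign of the mean.

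The Kullback–Leibler divergence per example is at most $C\epsilon/(\kappa\nu)$. By Pinsker's inequality, an algorithm with $n\le cN_3$ fails with probability at least $1/3$ on one of the two problems.

*Combining the cases.* If $\epsilon<\Delta\exp(-2\kappa^{1/15})$, then $\nu/\epsilon\ge\sqrt{\Delta/\epsilon}\ge\kappa$ for large $\kappa$. Hence $N_1\le CN_2\le CN_3$, and the third bound suffices. Otherwise the first bound applies, and there are three possibilities.

- If $\nu/\epsilon<C_2$, then $N_2+N_3\le CN_1$.
- If $\nu/\epsilon>\kappa/C_2$, the third bound applies and $N_2\le CN_3$.
- In the remaining range, the second bound applies and $N_3\le CN_2$.

In each case, one of the constructions gives a lower bound of order $N(\epsilon)$. □

## 6. Proof of the Upper Bound

*Proof of Theorem 3.* Nonnegativity and smoothness give $\mathbb E_z\|\nabla f(\mathbf w;z)\|^2\le2LF(\mathbf w)$. Within an epoch, the estimation errors have martingale increments, so
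$$\mathbb E\|\mathbf v_t-\nabla F(\mathbf w_t)\|^2\le\frac{2L\,\mathbb EF(\mathbf w_0)}B+\frac1{4q}\sum_{s<t}\mathbb E\|\mathbf v_s\|^2.$$
Smoothness of $F$ gives
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac{\|\nabla F(\mathbf w_t)\|^2}{4L}-\frac{\|\mathbf v_t\|^2}{8L}+\frac{\|\mathbf v_t-\nabla F(\mathbf w_t)\|^2}{4L}.$$
Let $\varepsilon_i$ be the expected excess risk at the start of epoch $i$. Summing over this epoch, we obtain
$$\frac1{4L}\sum_{t<q}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\varepsilon_i-\varepsilon_{i+1}+\frac{q(\varepsilon_i+\nu)}{2B}.\tag{6.1}$$

Suppose a stage at level $g$ starts with $\varepsilon_0\le g$. Whenever $\varepsilon_i\le2g$, the last term in (6.1) is at most $qg/T$. Induction gives $\varepsilon_i\le g+iqg/T\le2g$ throughout the stage.

Summing (6.1) over epochs and applying the PL condition, the returned point has expected excess risk at most $4\kappa g/T\le g/2$. The final output therefore has expected excess risk at most $\epsilon$.

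The stage uses
$$\lceil8\kappa/q\rceil(B+q^2)\le C\big(\kappa(1+\nu/g)+\kappa^{3/2}\sqrt{1+\nu/g}\big)$$
examples. Summing over the levels $g=2^{-i}\Delta>\epsilon$ gives $CN(\epsilon)$. □

## 7. Conclusion

For nonnegative smooth losses with a PL population risk, we found the dimension-free sample complexity up to constants, when $\kappa$ and $\Delta/\epsilon$ are large and $\nu\ge\Delta\exp(-\kappa^{1/15})$. In this range, data reuse and unlimited computation improve on one-pass variance reduction by at most a constant factor in the worst case. A term of the size of the stability term in (1.1) is unavoidable.

Three questions remain. Our lower bound does not cover exact interpolation, $\nu=0$. It does not identify the smallest dimension in which the factor $\kappa^{3/2}$ appears. Finally, we work at constant confidence and leave the optimal dependence on $\log(1/\delta)$ open.

## Appendix A. Proof of Lemma 6

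The construction selects subsets of small blocks in parallel and merges them along a binary tree. Notation introduced here is local to this appendix.

**Construction.** Halve each block repeatedly, obtaining blocks of size $d2^{-\ell}$ at levels $\ell=0,\ldots,\log_2d$. For a block $B$ at level $\ell$, put $s_B=|B|/D$ and $\beta_B=(\ell+1)^{-2}$. Then $\sum_Bs_B\beta_B<2$.

Give $B$ a vector $p_B$ indexed by its nonempty subsets, and put
$$\omega_B=\sqrt{s_B}\,\beta_B^2p_B,\qquad\hat p_B=p_B/\sqrt{1+\|p_B\|^2}.$$
Extend $\hat p_B$ by the convention $\hat p_{B,\emptyset}=1$; its norm always refers to the nonempty coordinates. The space $\Omega$ collects all the $\omega_B$. The coordinates at level $0$ are those indexed by labels.

Write $Y=\sqrt D\,y$ and $\phi(t)=t/\sqrt{1+t^2}$. For $\emptyset\ne v\subseteq B$, define
$$\varrho_{B,v}=9+\frac1{|B|}\sum_{i\in v}\phi(Y_i)\in[8,10].$$
If $B$ has halves $B',B''$, set $S_{B,v}=\hat p_{B',v\cap B'}\,\hat p_{B'',v\cap B''}$. If $B$ is a singleton, set $S_{B,B}=1$. For a small absolute constant $\varepsilon>0$, let
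$$g_1=\sum_Bs_B\beta_B\sum_{\emptyset\ne v\subseteq B}\Big(\frac12\varrho_{B,v}(\hat p_{B,v})_+^2+\varepsilon\beta_B\hat p_{B,v}S_{B,v}\Big),\qquad Q=\frac12\sum_Bs_B\beta_B\|p_B\|^2.$$
Since $Q=\frac12\sum_B\beta_B^{-3}\|\omega_B\|^2$, it has the required bounds.

**Regularity.** Each inner sum has bounded value, bounded gradient and Lipschitz gradient as a function of $(y_B/\sqrt{s_B},p_B,p_{B'},p_{B''})$, with absolute constants. Different blocks at one level use disjoint variables. Level $\ell$ is therefore $C(\ell+1)^6$-smooth in $(y,\omega)$. Summing over levels, $g_1$ is $CH$-smooth and $\|\nabla g_1\|\le CH$.

Summability of the weights gives $|g_1|+\|\nabla_yg_1\|\le C$. It also gives $|\langle\omega,\nabla_\omega g_1\rangle|\le C$, because the radial derivative of $\hat p_B$ is $\hat p_B/(1+\|p_B\|^2)$.

Let $g=g_1\cdot\chi(\|(y,\omega)\|/C_3-1)$, where $C_3\ge1$ is a large absolute constant. The preceding bounds hold for $g$ with constants independent of $C_3$. Define
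$$h(a,y,\omega)=a^2g(y/a,\omega/a)\quad(a>0),\qquad h=0\quad(a\le0).$$
For $a>0$, the gradient of $h$ is $a\Psi(y/a,\omega/a)$, where $\Psi(\xi)=(2g(\xi)-\langle\xi,\nabla g(\xi)\rangle,\nabla g(\xi))$. The map $\Psi$ is bounded by $CH$, is $CH$-Lipschitz, and is supported in a ball of constant radius. Thus $h$ is $CH$-smooth, including across $a=0$, and part (a) follows.

For part (b), homogeneity allows us to take $a=1$. Then $\|y\|\le2$. Pairing $\nabla_\omega(Q-g)$ with $\omega$ gives $\|\omega\|^2\le C+\|\omega\|$. For large $C_3$, the cutoff is therefore inactive.

**The equation for one block.** Put $e_B=(s_B\beta_B)^{-1}\nabla_{p_B}(g_1-Q)$. By hypothesis,
$$\sum_Bs_B\|e_B\|^2/\beta_B^2\le c_0^2.\tag{A.1}$$
Fix $B$, drop its subscript, and write $t=\|p\|^2$. Differentiation gives
$$e_v=\frac{\varrho_v(p_v)_+}{1+t}-\lambda p_v+\frac{\varepsilon\beta(S_v+T_v)}{\sqrt{1+t}},\qquad\lambda=1+\frac{\sum_v\varrho_v(\hat p_v)_+^2+\varepsilon\beta\langle\hat p,S+T\rangle}{1+t}.\tag{A.2}$$
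Here $T=0$ at level $0$. Otherwise, if $B$ has parent $A$ and sibling $B^*$,
$$T_v=2(\beta_A/\beta_B)^2\sum_{v^*\subseteq B^*}\hat p_{A,v\cup v^*}\,\hat p_{B^*,v^*}.$$
The prefactor is at most $32$. Hence $\|S+T\|\le48$ and $\lambda\ge1/2$.

Call $B$ *good* if $\|e_B\|\le\varepsilon^2\beta_B$. For a good block, (A.2) gives $\|p_B\|\le11$ and shows that the negative part of $p_B$ has norm at most $C\varepsilon$.

Call $B$ *sound* if it is good and, when its level is positive, its parent and sibling are good. For a sound block, the negative part of $T$ has norm at most $C\varepsilon$. Take $c_0\le\varepsilon^3$. By (A.1), the sum of $s_B$ over blocks that are not good is at most $\varepsilon^2$. The sum over blocks that are not sound is then at most $3\varepsilon^2$.

**Propagating good subsets.** Starting from singletons, we construct for each $B$ a family $\mathcal G_B$. It is either $\{\emptyset\}$ or a family of nonempty subsets of $B$. In both cases, $\hat p_B$ is positive on $\mathcal G_B$ and $\sum_{v\in\mathcal G_B}\hat p_{B,v}^2\ge1/4$. Its deficiency is
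$$\delta_B=\max_{v\in\mathcal G_B}\Big(\sum_{i\in B}\phi(Y_i)_+-\sum_{i\in v}\phi(Y_i)\Big).$$
If $B$ is not sound, take $\mathcal G_B=\{\emptyset\}$, so that $\delta_B\le|B|$.

Suppose $B$ is sound, and let $\mathcal S=\{v'\cup v'':v'\in\mathcal G_{B'},v''\in\mathcal G_{B''}\}$. For a singleton $B=\{i\}$, let instead $\mathcal S=\{B\}$ if $Y_i>0$, and $\mathcal S=\{\emptyset\}$ otherwise. If $\mathcal S=\{\emptyset\}$, take $\mathcal G_B=\mathcal S$.

In the remaining case, $S$ is nonnegative on $\mathcal S$ and has norm at least $1/4$ there. If $\varrho_v\ge\lambda(1+t)$ for all $v\in\mathcal S$, the first two terms in (A.2) have a nonnegative sum on $\mathcal S$. This would give
$$\|e_B\|\ge\varepsilon\beta_B(1/4-C\varepsilon)/12>\varepsilon^2\beta_B,$$
a contradiction. Hence some $v_0\in\mathcal S$ has $\varrho_{v_0}<\lambda(1+t)$. In particular $t>1$, since otherwise $\lambda(1+t)\le7+48\varepsilon<8$.

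Define
$$\mathcal G_B=\{v:p_v>0,\ \varrho_v\ge\varrho_{v_0}-\sqrt\varepsilon\,\beta_B\}.$$
Outside this family, the first two terms in (A.2) have a sum of magnitude at least $c\sqrt\varepsilon\,\beta_B|p_v|$. The norm of $p$ outside $\mathcal G_B$ is therefore at most $C\sqrt\varepsilon$. As $\|\hat p\|^2>1/2$, the family has the required mass.

In every sound case,
$$\delta_B\le\delta_{B'}+\delta_{B''}+\sqrt\varepsilon\,\beta_B|B|,$$
where the first two terms are absent for singletons. Summing this recursion gives
$$\frac1D\sum_{B\text{ at level }0}\delta_B\le2\sqrt\varepsilon+3\varepsilon^2\le3\sqrt\varepsilon.\tag{A.3}$$

**Conclusion of the proof.** For each block at level $0$, choose $v_B\in\mathcal G_B$ minimizing $\theta_u(v_B)$, with $\theta_u(\emptyset)=0$. Let $W$ be the symmetric difference between $\bigcup_Bv_B$ and $\{i:Y_i>0\}$. Equation (A.3) gives $D^{-1}\sum_{i\in W}|\phi(Y_i)|\le3\sqrt\varepsilon$. Since $|Y_i|=|\phi(Y_i)|\sqrt{1+Y_i^2}$ and $\|y\|\le2$, Cauchy–Schwarz yields
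$$\frac1D\sum_{i\in W}|Y_i|\le C\varepsilon^{1/4}.$$

Now use $\|y-\pi\theta_u/\sqrt D\|\le c_0$, $\pi\ge1/3$ and (5.1). The average of $\theta_u(v_B)$ over the blocks at level $0$ is at least
$$1/6-C\varepsilon^{1/4}-Cc_0\ge1/8.$$
The average of its square is at most $\|\theta_u\|^2/D\le2$. By Cauchy–Schwarz, at least a fraction $1/512$ of these blocks have $\theta_u(v_B)\ge1/16$.

In each such block, every $v\in\mathcal G_B$ is a label with $\theta_u(v)\ge1/16$, and $\sum_{v\in\mathcal G_B}(\omega_v)_+^2\ge s_B/4$. Their total is at least $1/2048\ge c_0$, which proves (b). □
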